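# A short proof of the fast generalization error bound of graph embedding in metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki et al. (2023) bounded the generalization error of graph embedding by a quantity that is polynomial in the radius of the representation space and can decay as $O(1/S)$ in the data size $S$. Their proof combines an oracle inequality based on Talagrand's inequality and peeling, the contraction principle, and Mendelson's bound on local Rademacher complexities. This paper gives a short proof that needs none of these tools. The fast rate follows from one inequality for empirical frequencies, which we prove with a Gaussian integral, Markov's inequality, and the Cauchy–Schwarz inequality. We recover every term of the original bound, with equal or smaller constants. We also show that the printed statement needs a correction when clipped and unclipped losses differ, and our proof covers that case.

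## 1. Introduction

Graph embedding places the vertices of a graph in a space, such as a Euclidean or hyperbolic ball, so that adjacent vertices lie close together. The placement is learned from noisy observations of vertex couples, so one needs to know how far its risk can be from the optimum. Theorem 1 of Suzuki et al. (2023), which we call the *original theorem*, answers this question for any compact representation space. It gives an $O(1/\sqrt S)$ bound in general and a faster, distribution-dependent bound under a variance condition.

Its proof goes through the general theory of local Rademacher complexities. Two observations let us avoid that theory.

- A data point takes finitely many values. Hence the estimation error of every risk is a linear function of one random vector, the error of the empirical frequencies. Controlling this vector removes the need for symmetrization and contraction.
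- A weighted norm bound on this vector gives each hypothesis an error bound at the scale of its own variance. Hence no localization or peeling is needed.

Our contributions are the following.

- We prove from first principles a Bernstein-type inequality that holds simultaneously for all functions on a finite set (Theorem 2).
- We deduce the fast rate by substituting explicit weights into it. The constant 30 in the original fixed-point equation can be lowered to $\sqrt8$. The slow rate takes a few lines and uses McDiarmid's inequality, the only concentration result that we quote.
- We identify where the printed statement needs correction, and give counterexamples showing that it fails otherwise.

Section 2 fixes the setting, Section 3 states the theorem, and Section 4 gives the counterexamples. Section 5 states the core inequality. Sections 6 and 7 discuss earlier work and the proof. The proofs are in the supplementary materials.

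## 2. Preliminaries

**Notation.** We write $a\vee b:=\max\{a,b\}$. For a distribution $P$ and a function $g$, we write $Pg$ for the expectation of $g$. We fix $M>0$ and denote by $\bar s$ the point of $[-M,M]$ nearest to $s\in\mathbb R$, called the *clipped value*. Functions are clipped pointwise.

### 2.1 Representation space and hypothesis functions

Let $\mathcal V$ be a finite set of at least two entities. Let $\mathcal X$ be the set of its two-element subsets, called *couples*, and put $N:=|\mathcal X|$. Fix a nonempty *representation space* $\mathcal W$, a symmetric function $d:\mathcal W\times\mathcal W\to\mathbb R$, a threshold $\kappa\in\mathbb R$, and a non-decreasing function $\psi:\mathbb R\to\mathbb R$. A map $\omega:\mathcal V\to\mathcal W$ defines the hypothesis function
$$f_\omega(\{i,j\}):=\psi\big(d(\omega(i),\omega(j))\big)-\psi(\kappa).$$

### 2.2 Data, loss function, and risks

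The data $z_1,\dots,z_S$ are couple-label pairs in $\mathcal X\times\{\pm1\}$. We denote their distribution by $P$, its marginal on $\mathcal X$ by $P_{\mathcal X}$, and their empirical distribution by $P_S$.

For a function $\phi:\mathbb R\to[0,\infty)$, the loss and the clipped loss of $f:\mathcal X\to\mathbb R$ are
$$\ell_f(x,y):=\phi(yf(x)),\qquad \bar\ell_f(x,y):=\phi(y\bar f(x)).$$
The corresponding risks are $R(f):=P\ell_f$ and $\bar R(f):=P\bar\ell_f$. The *excess risk* is $\mathcal E(f):=\bar R(f)-\inf_{f'}\bar R(f')$, where $f'$ ranges over all real functions on $\mathcal X$.

**Definition 1.** Let $\mathcal F$ be a set of hypothesis functions and let $\epsilon\ge0$. An *$\epsilon$-approximate clipped empirical risk minimization* ($\epsilon$-CERM) assigns to every data sequence a function $\hat f\in\mathcal F$ with
$$P_S\bar\ell_{\hat f}\le\inf_{f\in\mathcal F}P_S\ell_f+\epsilon. \tag{1}$$

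## 3. Fast rate of the generalization error bound

We use the conditions of Suzuki et al. (2023), with the same numbering.

**Assumption 1.**

- (C1) The data are independent with common distribution $P$.
- (C2) $\mathcal W$ is a compact topological space.
- (C3) $d$ is continuous.
- (C4) $\psi$ is continuous, and $\mathcal F=\{f_\omega\mid\omega:\mathcal V\to\mathcal W\}$.
- (C5) The loss is clippable: $\phi(\bar s)\le\phi(s)$ for all $s$.
- (C6) The loss is margin-based as in Section 2.2, with $\phi$ non-increasing.
- (C7) $\phi\le B$ on $[-M,M]$, where $B>0$.
- (C8) $|\phi(s)-\phi(s')|\le L|s-s'|$ for $s,s'\in[-M,M]$.
- (C9) Some $f^*\in\mathcal F$ has $\mathcal E(f^*)=0$.
- (C10) There are $U\ge0$ and $\vartheta\in[0,1]$ with $P_{\mathcal X}(\bar f-\bar f^*)^2\le U\,\mathcal E(f)^\vartheta$ for all $f\in\mathcal F$.

Define
$$\Lambda^2:=\max_{f\in\mathcal F}\sum_{x\in\mathcal X}f(x)^2,\qquad h_f:=\ell_f-\bar\ell_f\ge0,\qquad H:=\sup_{f\in\mathcal F}\max_z h_f(z).$$
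Compactness gives $\Lambda<\infty$, and $H\le\phi(-\Lambda)$. We call $h_f$ the *clipping gap*.

**Theorem 1.** Suppose (C1)–(C8), and fix $\delta\in(0,1)$ and $\epsilon\ge0$.

**(i)** A measurable 0-CERM exists.

**(ii)** Let $r_0:=4L\Lambda\sqrt{2/S}$ and $B_0\ge(2B+H)/\sqrt2$. Every $\epsilon$-CERM satisfies, with probability at least $1-\delta$,
$$\bar R(\hat f)-\inf_{f\in\mathcal F}R(f)\le\frac{r_0}4+B_0\sqrt{\frac{\ln(1/\delta)}S}+\epsilon. \tag{2}$$

**(iii)** Suppose also (C9) and (C10). Put $\Delta:=Ph_{f^*}$, and fix $B_0>B$ with $h_{f^*}\le B_0$ almost surely. Every $\epsilon$-CERM satisfies, with probability at least $1-\delta$,
$$\mathcal E(\hat f)\le\Big[\Big(\min_{0\le m\le N}r_m\Big)\vee\alpha\vee\beta\Big]+3\epsilon+6\Delta. \tag{3}$$
Here
$$\alpha:=3\left(\frac{72\,(B^{2-\vartheta}\vee L^2U)\ln(3/\delta)}S\right)^{\frac1{2-\vartheta}},\qquad \beta:=\frac{15B_0\ln(3/\delta)}S .$$
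For $1\le m\le N$, the number $r_m$ is the unique positive solution of $r=30\,\zeta_m(r)/\sqrt S$, where
$$\zeta_m(r):=L\sqrt{2Um\,r^\vartheta+8\Lambda^2\tau_m},\qquad \tau_m:=\min_{C\subset\mathcal X,\ |C|=N-m}P_{\mathcal X}(C).$$
If $L\Lambda U=0$, we set every $r_m$ in (3) to zero.

Moreover, if $\hat f$ minimizes the clipped empirical risk $P_S\bar\ell_f$ over $\mathcal F$ up to $\epsilon$, then (ii) and (iii) hold with $H$, $h_{f^*}$, and $\Delta$ replaced by zero.

**Remark 1** (Relation to the original theorem).

(a) The quantities $r_0,\dots,r_N,\alpha,\beta$ are the original ones. In particular, the minimum in (3) includes the $r_0$ of part (ii), which is 15 times smaller than the solution of the fixed-point equation for $m=0$. For $m=N$ the equation gives $r_N=(1800NL^2U/S)^{1/(2-\vartheta)}$. The original displays three times this value, which is a weaker bound.

(b) If $\Delta=0$, or if $\hat f$ minimizes the clipped empirical risk up to $\epsilon$, then (3) is exactly the printed bound, for every $B_0>B$. The original omits $6\Delta$ in the remaining case too. However, the oracle inequality quoted in its proof contains this term and requires $B_0>\max\ell_{f^*}$, which is stronger than our condition. Example 1 shows that the bound is false without the term.

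(c) The original part (ii) has $r_0$ in place of $r_0/4$ and leaves $B_0$ undefined. Its appendix uses $2B$. When $H=0$ we obtain $\sqrt2B$. Example 1 shows that this value is optimal, and that no function of $B$ alone works for general $H$.

(d) The original definition of a CERM does not explicitly require $\hat f\in\mathcal F$. Example 2 shows that this must be understood.

(e) The proof works unchanged with $\sqrt8$ in place of 30. This turns 1800 into 16 in $r_N$.

## 4. Examples

Both examples use the hinge loss $\phi(s)=(1-s)\vee0$, with $M=L=1$, $B=2$, and $\psi(s)=s$.

### 4.1 The clipping gap

**Example 1.** Take two entities, let $\mathcal W=\{0,2K\}\subset\mathbb R$ with $K\ge1$, and let $\kappa=K$. There is one couple, $\mathcal F=\{-K,K\}$, and $H=K-1$. Let $q$ be the probability of the label $-1$, and let $\hat q$ be its empirical frequency. Output $-K$ if $\hat q\ge2/(K+3)$, and $K$ otherwise. Appendix C verifies that this rule is a 0-CERM with the following properties.

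(a) For $K=13$ and $q=1/4$, conditions (C1)–(C10) hold, but $\mathcal E(\hat f)=1$ with probability tending to one as $S\to\infty$. Without $6\Delta$, the right side of (3) would tend to zero.

(b) If (2) holds for all $q,S,\delta$, even with $r_0$ in place of $r_0/4$, then $B_0\ge2\sqrt{K+1}$. For $K=1$ this equals $\sqrt2B$.

### 4.2 The range of a CERM

**Example 2.** Let $\mathcal W$ be a one-point metric space and $\kappa=0$, so that $\mathcal F=\{0\}$ and $\Lambda=H=0$. Let every label be $+1$, and let $P_{\mathcal X}$ be uniform with $N\ge4S$. The function equal to $+1$ on the observed couples and $-1$ elsewhere satisfies (1) but lies outside $\mathcal F$. Its risk is at least $3/2$, whereas $R(0)=1$. It therefore violates (2) for large $S$.

## 5. Core evaluation: empirical frequencies

Let $\mathcal Z$ be the support of $P$. For $z\in\mathcal Z$, write $p_z:=P(\{z\})$ and $\hat p_z:=P_S(\{z\})$. Sums and products indexed by $z$ run over $\mathcal Z$. The following result uses only (C1) and the finiteness of $\mathcal Z$.

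**Theorem 2.** Fix $t>0$ and positive weights $(v_z)$ with $\sum_zp_z/v_z\le1$. With probability at least $1-2e^{-t}$, simultaneously for all $g:\mathcal Z\to\mathbb R$, the quantity $T:=\sum_z|\hat p_z-p_z|\,|g(z)|$ satisfies
$$ST^2\le4t\,\|g\|_\infty T+12t\,Pg^2+\frac43\sum_zv_zg(z)^2. \tag{4}$$

**Remark 2.** We have $|Pg-P_Sg|\le T$. The first two terms on the right of (4) are those of Bernstein's inequality for a single function, up to constants. They will be controlled by $\alpha$. The last term is the price of uniformity in $g$, and will be controlled by $r_m$.

## 6. Related work and comparison

The only earlier proof of the theorem that we know is the original one. For part (iii), it applies Theorem 7.20 of Steinwart and Christmann (2008), which rests on Talagrand's inequality, symmetrization, and peeling. It bounds the resulting local Rademacher complexity by contraction, a chain of auxiliary function classes, and the kernel eigenvalue bound of Mendelson (2002). It then needs a majorant of that bound satisfying a growth condition. Theorem 2 replaces all these steps.

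We retain two ideas from that proof. One is to view hypotheses as vectors in a Euclidean ball. The other is to separate the $m$ most probable couples from the rest, following the eigenvalue splitting in Bartlett et al. (2005).

The ingredients of our argument are also known. The scalar inequality (7) below is due to Delyon (2009). Averaging an exponential bound over a Gaussian parameter is the method of mixtures; see de la Peña et al. (2004) and, for a vector form, Abbasi-Yadkori et al. (2011). Part (ii) follows the usual argument for norm-bounded linear classes (Bartlett and Mendelson, 2002), applied directly to the loss vectors. What we add is the combination of these tools in Theorem 2 and the weights that turn it into Theorem 1.

**Remark 3** (Comparison with nearby results).

(a) Kanade et al. (2022) obtain fast rates with an exponential Efron–Stein inequality in place of Talagrand's inequality. They work under an offset condition, and an offset Rademacher complexity remains to be evaluated.

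(b) Mourtada (2025, Lemma 4) bounds the squared Hellinger distance between $P_S$ and $P$, which is comparable to our statistic $Q/S$ in Appendix B with zero weights. Using that bound in our argument would put an effective support size into the coefficient of $\|g\|_\infty$. The weights keep this coefficient proportional to $t$, as Theorem 1 requires.

(c) Janz (2026) proves self-normalized Bennett inequalities in Hilbert space and applies them to empirical frequencies. The linear term there depends on the Hilbert norm of the increments. In (4) it depends on $\|g\|_\infty$, which keeps $\alpha$ independent of $N$ and $\Lambda$.

## 7. Discussion on proof and future work

The proof bypasses the Rademacher complexity evaluation of Suzuki et al. (2023), and does not reprove that separate result. It also separates the roles of the terms in (3). Inequality (6) below holds for all hypotheses at once and involves neither $\beta$ nor $\Delta$. These enter only because (1) compares a clipped risk with an unclipped one.

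As in the original proof, the geometry of $\mathcal W$ enters the rates only through $\Lambda$. An embedding in dimension $k$ has just $k|\mathcal V|$ parameters, which can be far fewer than $N$. It would be interesting to find a mixing distribution that exploits this.

# Supplementary Materials

## A. Proof of Theorem 1

**Part (i).** The map $\omega\mapsto P_S\bar\ell_{f_\omega}$ is continuous on the compact space $\mathcal W^{\mathcal V}$. Choose a minimizer for each data sequence. It satisfies (1) with $\epsilon=0$ by (C5). There are finitely many data sequences, so the choice is measurable.

**Part (ii).** We use the following inequality of McDiarmid (1989). If a function $\Psi$ of $S$ independent variables changes by at most $c$ when one variable is changed, then $\Psi\le\mathbb E\Psi+c\sqrt{S\ln(1/\delta)/2}$ with probability at least $1-\delta$.

Fix $f_0\in\mathcal F$ and put $\Psi:=\sup_{f\in\mathcal F}(P-P_S)(\bar\ell_f-\ell_{f_0})$. By (1),
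$$\bar R(\hat f)-R(f_0)\le\Psi+\epsilon.$$
By (C8), $\sum_z(\bar\ell_f(z)-\phi(0))^2\le2L^2\Lambda^2$. Also, $\mathbb E\sum_z(\hat p_z-p_z)^2=\sum_zp_z(1-p_z)/S\le1/S$. Since $(P-P_S)\ell_{f_0}$ has mean zero and $P-P_S$ annihilates constants, Cauchy–Schwarz gives
$$\mathbb E\Psi=\mathbb E\sup_{f\in\mathcal F}\sum_z(p_z-\hat p_z)\big(\bar\ell_f(z)-\phi(0)\big)\le L\Lambda\sqrt{2/S}=\frac{r_0}4 .$$
Each $\bar\ell_f-\ell_{f_0}$ takes values in $[-B-H,B]$, so McDiarmid's inequality applies with $c=(2B+H)/S$. This proves (2) with $R(f_0)$ in place of the infimum. Now let $R(f_0)$ decrease to the infimum along a sequence. The corresponding events decrease, so their intersection also has probability at least $1-\delta$.

**Part (iii).** Put $t:=\ln(3/\delta)$. For $f\in\mathcal F$, write $g_f:=\bar\ell_f-\bar\ell_{f^*}$. Conditions (C7)–(C10) give
$$Pg_f=\mathcal E(f),\qquad\|g_f\|_\infty\le B,\qquad Pg_f^2\le L^2U\,\mathcal E(f)^\vartheta,\qquad\sum_zg_f(z)^2\le8L^2\Lambda^2. \tag{5}$$
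The last bound holds because each couple has two labels and $\sum_x(f(x)-f^*(x))^2\le4\Lambda^2$. If $L\Lambda U=0$, then (5) makes every excess risk zero, and there is nothing to prove. Otherwise, $\zeta_m(r)/r$ decreases continuously and strictly from $\infty$ to $0$ for each $m\ge1$, so $r_m$ is well defined. Fix an $m\in\{0,\dots,N\}$ minimizing $r_m$.

*Step 1: the weights.* If $m=0$, take $v_z:=1$. If $m\ge1$, let $A$ consist of $m$ most probable couples, so that $P_{\mathcal X}(\mathcal X\setminus A)=\tau_m$. For $z=(x,y)\in\mathcal Z$, take
$$v_z:=\begin{cases}4m\,p_z&\text{if }x\in A,\\ 2\tau_m&\text{if }x\notin A.\end{cases}$$
These weights are positive on $\mathcal Z$, and each of the two cases contributes at most $1/2$ to $\sum_zp_z/v_z$. Hence Theorem 2 applies for either choice.

*Step 2: comparing true and empirical excess risks.* We claim that, on the event of Theorem 2,
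$$\mathcal E(f)\le r_m\vee\alpha\vee3P_Sg_f\qquad\text{for all }f\in\mathcal F. \tag{6}$$
Suppose $r:=\mathcal E(f)>r_m\vee\alpha$. By (5) and $r>r_m$,
$$\sum_zv_zg_f(z)^2\le\begin{cases}8L^2\Lambda^2=Sr_0^2/4&\text{if }m=0,\\ 2\zeta_m(r)^2\le2Sr^2/30^2&\text{if }m\ge1.\end{cases}$$
In both cases the sum is at most $Sr^2/4$.

Next, $r>\alpha$ gives $Sr^{2-\vartheta}\ge216\,t\,(B^{2-\vartheta}\vee L^2U)$. Together with (5) and $r\le B$, this yields
$$t\,Pg_f^2\le\frac{Sr^2}{216},\qquad tB\le\frac{Sr}{216}\Big(\frac rB\Big)^{1-\vartheta}\le\frac{Sr}{216}.$$
Substituting these three bounds into (4) with $g=g_f$ gives
$$T^2\le\frac{rT}{54}+\frac{r^2}{18}+\frac{r^2}3.$$
If $T\ge2r/3$, dividing by $T^2$ would give $1\le\frac1{36}+\frac18+\frac34=\frac{65}{72}$. Hence $T<2r/3$, and $P_Sg_f\ge r-T>r/3$. This proves (6).

*Step 3: the clipping gap.* By (1), $P_Sg_{\hat f}\le\epsilon+P_Sh_{f^*}$. Since $e^s\le1+2s$ on $[0,1]$,
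$$\mathbb E\exp\big(S\,P_Sh_{f^*}/B_0\big)\le(1+2\Delta/B_0)^S\le\exp(2S\Delta/B_0).$$
By Markov's inequality, $P_Sh_{f^*}\le2\Delta+B_0t/S$ with probability at least $1-e^{-t}$. Combining this with (6), we obtain
$$\mathcal E(\hat f)\le r_m\vee\alpha\vee\big(3\epsilon+6\Delta+\beta/5\big)$$
with probability at least $1-3e^{-t}=1-\delta$. This implies (3).

**The final assertion.** Replace $\phi$ by $s\mapsto\phi(\bar s)$. This preserves the assumptions, their constants, and all clipped losses, and it makes every clipping gap zero. An $\epsilon$-minimizer of the clipped empirical risk is an $\epsilon$-CERM for the new loss. Apply (ii) and (iii) to that loss, using $\inf_{\mathcal F}\bar R\le\inf_{\mathcal F}R$ for (ii). ∎

## B. Proof of Theorem 2

Put
$$w_z:=\frac{v_z}{9t},\qquad b_z:=\hat p_z-p_z,\qquad a_z:=\frac{\hat p_z+2p_z}3=p_z+\frac{b_z}3,$$
so that $\sum_zp_z/w_z\le9t$. Define
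$$Q:=S\sum_z\frac{b_z^2}{a_z+w_z},\qquad D:=\prod_z\Big(1+\frac{a_z}{w_z}\Big).$$

*Step 1: a Gaussian integral.* For every real $s$,
$$e^{s-s^2/6}\le1+s+s^2/3. \tag{7}$$
Indeed, the right side is positive, and $\ln(1+s+s^2/3)-s+s^2/6$ vanishes at $0$ and has derivative $s^3/(9+9s+3s^2)$, which has the sign of $s$.

For a fixed $u\in\mathbb R^{\mathcal Z}$, independence and (7) give
$$\mathbb E\exp\big(S\,P_S(u-u^2/6)\big)\le\big(1+Pu+Pu^2/3\big)^S\le\exp\big(S\,P(u+u^2/3)\big).$$
Equivalently,
$$\mathbb E\prod_z\exp\big(S(b_zu_z-a_zu_z^2/2)\big)\le1.$$
Average this over independent Gaussians $u_z\sim\mathcal N(0,1/(Sw_z))$, independent of the data. Completing the square shows that the factor indexed by $z$ has average
$$\Big(1+\frac{a_z}{w_z}\Big)^{-1/2}\exp\Big(\frac{Sb_z^2}{2(a_z+w_z)}\Big).$$
Hence, by Tonelli's theorem,
$$\mathbb E\big[D^{-1/2}e^{Q/2}\big]\le1. \tag{8}$$

*Step 2: the normalizing factor.* Since $S\hat p_z$ is a nonnegative integer, Bernoulli's inequality gives
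$$1+\frac{a_z}{w_z}\le\Big(1+\frac{2p_z}{3w_z}\Big)\Big(1+\frac{\hat p_z}{3w_z}\Big)\le e^{2p_z/(3w_z)}\Big(1+\frac1{3Sw_z}\Big)^{S\hat p_z}.$$
Multiplying over $z$ and using independence, we get
$$\mathbb ED\le e^{6t}\,\mathbb E\prod_{i=1}^S\Big(1+\frac1{3Sw_{z_i}}\Big)=e^{6t}\Big(1+\frac1{3S}\sum_z\frac{p_z}{w_z}\Big)^S\le e^{9t}. \tag{9}$$

*Step 3: conclusion.* Apply Markov's inequality to (8) and (9). With probability at least $1-2e^{-t}$, both $D^{-1/2}e^{Q/2}\le e^t$ and $D\le e^{10t}$ hold, and therefore $Q\le12t$. On this event, Cauchy–Schwarz gives, for every $g$,
$$ST^2\le Q\sum_z(a_z+w_z)g(z)^2\le12t\Big(Pg^2+\frac{\|g\|_\infty T}3+\frac1{9t}\sum_zv_zg(z)^2\Big).$$
This is (4). ∎

## C. Verification of Example 1

Put $q_0:=2/(K+3)\le1/2$. The risks are
$$R(K)=(K+1)q,\quad R(-K)=(K+1)(1-q),\quad\bar R(K)=2q,\quad\bar R(-K)=2(1-q).$$
The empirical risks are the same with $\hat q$ in place of $q$. If $\hat q<q_0$, the output $K$ minimizes the clipped empirical risk. If $\hat q\ge q_0$, then $2(1-\hat q)$ is at most both $(K+1)\hat q$ and $(K+1)(1-\hat q)$. So (1) holds with $\epsilon=0$ in both cases.

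**(a)** For $q=1/4$, a prediction $s\in[-1,1]$ has risk $1-s/2$. Hence $f^*=K$ satisfies (C9), $\mathcal E(-K)=1$, and (C10) holds with $U=4$ and $\vartheta=1$. The other conditions are immediate. For $K=13$ we have $q_0=1/8<q$. By the law of large numbers, the output is $-K$ with probability tending to one.

**(b)** Fix $a>0$ and, for large $S$, let $q:=q_0-a\sqrt{q_0(1-q_0)/S}$. By the Lindeberg central limit theorem, the output is $-K$ with probability tending to $\Phi(-a)$, where $\Phi$ is the standard normal distribution function. On that event the left side of (2) equals
$$2(1-q)-(K+1)q=(K+3)(q_0-q)=a\sqrt{2(K+1)/S}.$$
Take $\delta=\Phi(-a)/2$ and $S$ large. Since $\Lambda=K$, the assumed bound forces
$$a\sqrt{2(K+1)}\le4\sqrt2\,K+B_0\sqrt{\ln\big(2/\Phi(-a)\big)}.$$
Divide by $a$ and let $a\to\infty$. Since $\ln(2/\Phi(-a))\sim a^2/2$, we obtain $B_0\ge2\sqrt{K+1}$. ∎
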